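# A Short Convergence Proof for Fairness Policy Gradient with Multiplicative-Adjusted Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Wang and Lan optimize α-fair utilities by multiplying each agent's reward by the marginal utility of its running average. Their main theorem says that policy gradient with these adjusted rewards converges to a stationary point of the utility. We give a short, self-contained proof for every α ≥ 0. The weights settle along a trajectory, and differentiating the balance equation once then shows that the mean update is exactly the gradient of the utility. No augmented Markov decision process or policy improvement lemma is needed. The argument also repairs the original one, which breaks down for α ≥ 1, and it gives almost sure convergence for sampled updates.**

## I. Introduction

A fair network controller maximizes a concave utility $f=\sum_k U(x_k)$ of its users' long-run average rewards. This objective is not a sum of per-step rewards, so standard reinforcement learning does not apply directly. Chen, Wang and Lan [1] weight each reward by $U'$ evaluated at the user's running average. Their Theorem 1 states that the resulting policy gradient algorithm converges to a stationary point of $f$.

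Their proof goes through a second objective, the average adjusted reward $\hat\rho$. It adds the history to the state, proves a policy improvement lemma for the enlarged process, and appeals to standard analysis for convergence. It then transfers stationarity from $\hat\rho$ to $f$.

This detour can be removed. With $M$ the transition matrix, $\mu$ its stationary law, $R=\sum_kU'(x_k)r_k$, and a dot denoting a derivative in the policy parameter, the mean update is

$$\mu\dot M\hat Q=\dot\mu(I-M)\hat Q=\dot\mu R=\dot f .$$

The algorithm is therefore gradient ascent on $f$ itself.

This paper contributes the following:

- A complete proof of the theorem for all $\alpha\ge0$, general smooth policies and a constant learning rate (Lemmas 1 and 2 and Theorem 1). It imports only two standard facts about finite Markov chains.
- A short extension to sampled updates, for which [1] gives no separate argument (Theorem 2).
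- An example showing why two conventions left loose in [1] must be fixed. Action values are taken in steady state, and convergence means that the gradient tends to zero and every limit point is stationary.

## II. Related Work

**Policy Gradient for Average Rewards.** Differentiating the balance equation is a classical device, which we take from Schweitzer [2] and Baxter and Bartlett [3]. For a fixed reward it gives the policy gradient theorem [4]. Explicit smoothness constants for the average reward are derived in [5], [6]. We need only the existence of a constant, and Cramer's rule supplies it. Theorem 2 is of the type proved by Bertsekas and Tsitsiklis [7]. We prove it directly, without the usual argument about crossings of the gradient norm.

**Learning for Fairness.** Weighting by the marginal utility of past throughput is familiar from gradient scheduling [8]. Policy gradients for nonlinear utilities appear in [9]–[12]. Closest to Lemma 2 are Zimmer et al. [11] and Kumar et al. [12]. They use the chain rule to express the utility gradient as an ordinary policy gradient for a linearized reward, and that idea is not ours. Xu et al. [13] prove convergence of an α-fair trust-region method. The identities in [11]–[13] concern discounted returns and weights determined by the policy, so they do not cover running-average weights.

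We know of no proof of the theorem other than [1]. A proof assembled from the works above would need a gradient theorem, a smoothness estimate and a convergence theorem, plus a treatment of the history. Here each step is proved in a few lines.

## III. Problem Formulation

Consider a Markov decision process with finite state and action sets, transition law $P$, and rewards $r_k(s,a)\in[0,1]$ for agents $k=1,\dots,K$. Under a policy $\pi_\theta$, put

$$r_{k,t}=r_k(s_t,a_t),\qquad h_{k,t}=\frac1t\sum_{\tau=1}^t r_{k,\tau},\qquad x_k(\theta)=\lim_{t\to\infty}\mathbb E\,h_{k,t}.$$

The objective is

$$f(\theta)=\sum_k U(x_k(\theta)),\qquad U(x)=\begin{cases}x^{1-\alpha}/(1-\alpha),&\alpha\ne1,\\ \ln x,&\alpha=1.\end{cases}\tag{1}$$

We make the following assumptions, where $\theta_0,\theta_1,\dots$ are the iterates.

- **(A1)** Every stationary policy induces an irreducible, aperiodic chain on the states.
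- **(A2)** On an open convex set $\Theta\subseteq\mathbb R^p$ containing the iterates, each $\pi_\theta(a|s)$ is positive and has a bounded, Lipschitz gradient.
- **(A3)** There is a constant $c>0$ with $x_k(\theta_n)>c$ for all $k,n$.

These make the hypotheses of [1] explicit. (A1) opens its Section IV. Finiteness and (A2) underlie the perturbation bounds and the $O(\|\epsilon\|^2)$ expansion in its Lemma 1. The lower bound (A3) is assumed just before its Eq. (17), and Remark 1 below removes it for $\alpha\ge1$.

Let $d$ be the stationary law of the state under a policy $\pi$. The chain of state-action pairs has transition matrix and stationary row vector

$$M\big((s,a),(s',a')\big)=P(s'|s,a)\,\pi(a'|s'),\qquad \mu(s,a)=d(s)\pi(a|s).$$

Functions of $(s,a)$ are column vectors, so $x_k=\mu r_k$. We write $\mathbf 1$ for the all-ones column. We use two standard consequences of (A1).

- **(F1)** $M^j\to\mathbf 1\mu$ geometrically fast [14, Theorem 4.9].
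- **(F2)** For each $\delta>0$ there are $C,\kappa>0$ such that $\Pr(|h_{k,t}-x_k|>\delta)\le Ce^{-\kappa t}$ for all $t$ and every initial law [15].

If all $m$-step state transition probabilities are at least $\lambda>0$, the constants in these facts depend only on $m$, $\lambda$ and $\delta$.

## IV. Learning Algorithm and Analysis

### A. Learning with Multiplicative-Adjusted Rewards

The adjusted rewards of [1, Eq. (17)] are

$$\hat r_{k,t}=r_{k,t}\,U'(h_{k,t}),\qquad \hat r_t=\sum_k\hat r_{k,t},\tag{2}$$

with $\hat r_{k,t}=0$ when $r_{k,t}=0$. The proof in [1] averages the history under its limit occupancy law. Accordingly, we define the average adjusted reward and the action values in steady state:

$$\hat\rho=\lim_{t\to\infty}\mathbb E\,\hat r_t,\qquad 
\hat Q(s,a)=\sum_{j\ge0}\ \lim_{t\to\infty}\mathbb E\big[\hat r_{t+j}-\hat\rho\,\big|\,s_t=s,\ a_t=a\big].\tag{3}$$

Section V shows that starting from an empty history instead can make the action values infinite.

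The advantage is $\hat A(s,a)=\hat Q(s,a)-\sum_b\pi_\theta(b|s)\hat Q(s,b)$, and the policy gradient update has direction

$$g(\theta)=\mathbb E_{(s,a)\sim\mu}\big[\hat A(s,a)\nabla\ln\pi_\theta(a|s)\big]=\sum_{s,a}d(s)\,\nabla\pi_\theta(a|s)\,\hat Q(s,a).\tag{4}$$

The second equality holds because $\sum_a\nabla\pi_\theta(a|s)=0$.

**Lemma 1.** *The map $\theta\mapsto\mu$ has a bounded, Lipschitz derivative on $\Theta$.*

*Proof.* For any policy, let $N=I-M+\mathbf 1\mathbf 1^{\top}$. If $yN=0$, multiplying on the right by $\mathbf 1$ gives $y\mathbf 1=0$. Then $y=yM=yM^j\to(y\mathbf 1)\mu=0$. So $N$ is invertible, and $\mu=\mathbf 1^\top N^{-1}$.

By Cramer's rule, $\mu$ is a rational function of the numbers $\pi(a|s)$ whose denominator has no zero on the compact convex set of all policies. Its first and second derivatives are therefore bounded there. Compose with $\theta\mapsto\pi_\theta$ and use (A2). □

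**Lemma 2.** *If all $x_k(\theta)>0$, then the limits and the series in (3) converge, and $g(\theta)=\nabla f(\theta)$.*

*Proof.* Since $h_{k,t}\ge r_{k,t}/t$ and the rewards take finitely many values, $\hat r_{k,t}=O(t^\alpha)$. Hence, for $0<\delta<x_k$,

$$\mathbb E\big|\hat r_{k,t}-U'(x_k)r_{k,t}\big|\le\sup_{|y-x_k|\le\delta}|U'(y)-U'(x_k)|+O(t^\alpha)\Pr(|h_{k,t}-x_k|>\delta).\tag{5}$$

Let $t\to\infty$, using (F2), and then $\delta\to0$. This gives $\mathbb E|\hat r_t-R(s_t,a_t)|\to0$, where $R=\sum_kU'(x_k)r_k$.

The conditioning event in (3) has probability tending to $\mu(s,a)>0$, so $R$ may replace $\hat r$ there. Thus $\hat\rho=\mu R$ and $\hat Q=\sum_{j\ge0}(M^jR-\hat\rho\mathbf 1)$. This series converges by (F1), and telescoping gives $(I-M)\hat Q=R-\hat\rho\mathbf 1$.

Let a dot denote $\partial/\partial\theta^{(i)}$. Differentiating $\mu M=\mu$ and $\mu\mathbf 1=1$ gives $\mu\dot M=\dot\mu(I-M)$ and $\dot\mu\mathbf 1=0$. By the definition of $M$, we also have $(\mu\dot M)(s,a)=d(s)\dot\pi(a|s)$. So (4) becomes

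$$g_i=\mu\dot M\hat Q=\dot\mu(I-M)\hat Q=\dot\mu R=\sum_kU'(x_k)\dot x_k=\dot f.\qquad\square$$

### B. Solving Fairness Utility Optimization

We can now prove the main theorem of [1].

**Theorem 1.** *Let $\alpha\ge0$ and assume (A1)–(A3). There is $L>0$, depending only on the model, the policy class, $\alpha$ and $c$, with the following property. For any learning rate $0<\eta\le1/L$, the iterates $\theta_{n+1}=\theta_n+\eta g(\theta_n)$ have nondecreasing utility and satisfy*

$$\sum_{n\ge0}\|\nabla f(\theta_n)\|^2\le\frac2\eta\big(KU(1)-f(\theta_0)\big).$$

*In particular, $\nabla f(\theta_n)\to0$, and every limit point of the iterates in $\Theta$ is a stationary point of the α-fair utility.*

*Proof.* Define $f_c$ like $f$, but with $U$ replaced on $[0,c]$ by its tangent line at $c$. The modified utility has a bounded, Lipschitz derivative on $[0,1]$. By Lemma 1, there is $L$ such that $\nabla f_c$ is bounded by $L$ and $L$-Lipschitz on $\Theta$. Integrating along a segment gives

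$$f_c(\theta+\Delta)\ge f_c(\theta)+\nabla f_c(\theta)\cdot\Delta-\tfrac L2\|\Delta\|^2.\tag{6}$$

By (A3), $f_c=f$ near each iterate, so Lemma 2 gives $\nabla f_c(\theta_n)=\nabla f(\theta_n)=g(\theta_n)$. Taking $\Delta=\eta g(\theta_n)$ in (6),

$$f_c(\theta_{n+1})-f_c(\theta_n)\ge\tfrac\eta2\|\nabla f(\theta_n)\|^2.\tag{7}$$

Sum over $n$ and use $f_c\le KU(1)$. At a limit point all $x_k\ge c$, so $\nabla f$ is continuous there and must vanish. □

*Remark 1:* For $\alpha\ge1$, Theorem 1 does not need (A3). Since $U(0^+)=-\infty$, we can choose $c\in(0,1)$ with $U(c)+(K-1)U(1)<f(\theta_0)$. Then all $x_k>c$ at $\theta_0$, and also at every $\theta$ with $f_c(\theta)\ge f(\theta_0)$. Inequality (7) uses (A3) only at $\theta_n$, so (A3) follows by induction.

### C. Learning from Sampled Updates

The same argument tolerates estimation error. Write $\mathbb E_n$ for expectation given the past up to the choice of $\theta_n$.

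**Theorem 2.** *Let $\theta_{n+1}=\theta_n+\eta_n(g(\theta_n)+e_n)$, and assume (A1)–(A3) almost surely. Suppose $\|\mathbb E_ne_n\|\le\beta_n$ and $\mathbb E_n\|e_n\|^2\le\sigma_n^2$, where the deterministic sequences $\eta_n,\beta_n,\sigma_n$ satisfy*

$$0<\eta_n\le\frac1{2L},\qquad\sup_n\sigma_n<\infty,\qquad\sum_n\eta_n=\infty,\qquad\sum_n(\eta_n\beta_n+\eta_n^2\sigma_n^2)<\infty.$$

*Then, almost surely, $\nabla f(\theta_n)\to0$ and every limit point in $\Theta$ is stationary.*

*Proof.* Put $u_n=\|\nabla f(\theta_n)\|^2$ and $\Delta_n=\theta_{n+1}-\theta_n$. Lemma 2 gives

$$\mathbb E_n\|\Delta_n\|\le\eta_n(L+\sigma_n),\qquad \mathbb E_n\|\Delta_n\|^2\le2\eta_n^2(u_n+\sigma_n^2).$$

Hence, by (6),

$$\mathbb E_nf(\theta_{n+1})\ge f(\theta_n)+\tfrac12\eta_nu_n-L(\eta_n\beta_n+\eta_n^2\sigma_n^2).$$

As $f$ is bounded on the iterates, $\sum\eta_nu_n$ has finite expectation. By the two moment bounds, so do $\sum u_n\|\Delta_n\|$ and $\sum\|\Delta_n\|^2$. Now $|u_{n+1}-u_n|\le2L^2\|\Delta_n\|$, so

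$$|u_{n+1}^2-u_n^2|\le4L^2u_n\|\Delta_n\|+4L^4\|\Delta_n\|^2 .$$

The right side is almost surely summable, so $u_n$ converges. Its limit is zero, because $\sum\eta_nu_n<\infty$ and $\sum\eta_n=\infty$. Limit points are handled as in Theorem 1. □

We check the error conditions for two implementations. In both, take $\Theta=\mathbb R^p$ and let $\nabla\ln\pi_\theta$ be bounded and Lipschitz, as it is for softmax policies with fixed features.

First note that (F1) and (F2) hold uniformly over policies. There are finitely many zero patterns, so a single $m$ makes all $m$-step state transition probabilities positive under every policy. Compactness then gives a common $\lambda$. In particular, $\hat A$ is uniformly bounded under (A3).

**The episodic algorithm.** Algorithm 1 of [1] has the following form.

> **Algorithm 1** Fairness policy gradient, episode $n$
>
> 1. Run $\pi_{\theta_n}$ for $T$ steps and form the rewards (2).
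> 2. For $t=1,\dots,T$, take an advantage estimate $\tilde A_t$ and set $\theta\leftarrow\theta+\eta_n\gamma^t\tilde A_t\nabla\ln\pi_\theta(a_t|s_t)$.

The analysis in [1] presumes steady-state sampling and proper advantage estimates. It suffices that the $\tilde A_t$ are uniformly bounded, that $\mathbb E_n[\tilde A_t\mid s_t,a_t]$ is within $\beta_n$ of $\hat A(s_t,a_t)$, and that the episode's initial law, given the past, is within $\beta_n$ of $d$ in total variation.

Indeed, put $\Gamma=\sum_{t=1}^T\gamma^t$. The parameter moves by $O(\eta_n)$ during the episode. Its total change is therefore $\Gamma\eta_n(g(\theta_n)+e_n)$, with $e_n$ bounded and $\|\mathbb E_ne_n\|=O(\beta_n+\eta_n)$. Theorem 2 applies whenever $\Gamma\eta_n\le1/(2L)$, $\sum\eta_n=\infty$ and $\sum\eta_n(\eta_n+\beta_n)<\infty$.

**An estimate from the adjusted rewards alone.** Run $\pi_{\theta_n}$ from any state and let

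$$G=\nabla\ln\pi_{\theta_n}(a_t|s_t)\sum_{j=0}^{H-1}\hat r_{t+j}.$$

By (5) and (F1), as $t\to\infty$,

$$\mathbb E_nG\to\sum_{s,a}d(s)\nabla\pi_{\theta_n}(a|s)\sum_{j<H}(M^jR-\hat\rho\mathbf 1)(s,a),$$

where the constant $\hat\rho$ contributes nothing. As $H\to\infty$, this tends to $g(\theta_n)$. Both limits are uniform under (A3), so deterministic choices of $H$ and $t$ make the bias at most $2^{-n}$. For these choices $G$ is bounded, and averaging enough independent runs gives $\sigma_n\le2^{1-n}$. Theorem 2 then applies with a constant learning rate.

## V. Evaluations

One example explains our conventions and the difference from [1]. Take $\alpha=1$, one agent, one state, and two actions with rewards $1$ and $\frac12$. The first action has probability $1/(1+e^{-\theta})$.

**Action values need the steady state.** Start from an empty history and couple two trajectories that differ only in their first reward. For $t\ge2$, let $S=r_2+\dots+r_t\le t-1$. Their adjusted rewards at time $t$ differ by

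$$\frac{t\,r_t}{1+S}-\frac{t\,r_t}{\frac12+S}=-\frac{t\,r_t}{2(1+S)(\frac12+S)}\le-\frac1{4t}.$$

These differences sum to $-\infty$, so the two action values cannot both be finite. Definition (3) gives the bounded values that [1] requires.

**The parameters need not converge.** Here $f'(\theta)>0$ everywhere, so no finite stationary point exists, and the iterates of Theorem 1 tend to $+\infty$. In general the conclusion must therefore concern gradients and limit points. When the iterates do have a limit $\theta^*\in\Theta$, as the proof in [1] supposes, Theorem 1 gives $\nabla f(\theta^*)=0$.

**The update does not ascend $\hat\rho$.** Here $\hat\rho\equiv1$, so every $\theta$ is stationary for $\hat\rho$, while none is stationary for $f$. In general $\hat\rho=\sum_kx_k^{1-\alpha}$, and Lemma 2 gives

$$\nabla\hat\rho=(1-\alpha)\nabla f=(1-\alpha)g.$$

With the values (3), the identification of $g$ with $\nabla\hat\rho$ in [1, Lemma 1] thus misses a factor $1-\alpha$. True ascent on $\hat\rho$ would stand still for $\alpha=1$ and lower the utility for $\alpha>1$. The proof above never differentiates $\hat\rho$, so it treats all $\alpha$ alike.

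## VI. Conclusions

In steady state, policy gradient with multiplicative-adjusted rewards is gradient ascent on the α-fair utility. Cramer's rule makes the utility smooth, and a telescoping sum then proves the theorem of Chen, Wang and Lan for every $\alpha\ge0$. As in [1], the theorem concerns the policy gradient algorithm. It makes no claim about the online actor-critic variant with a neural critic.

## References

[1] J. Chen, Y. Wang, and T. Lan, "Bringing fairness to actor-critic reinforcement learning for network utility optimization," in *IEEE INFOCOM*, 2021.

[2] P. J. Schweitzer, "Perturbation theory and finite Markov chains," *J. Appl. Probab.*, vol. 5, pp. 401–413, 1968.

[3] J. Baxter and P. L. Bartlett, "Infinite-horizon policy-gradient estimation," *J. Artif. Intell. Res.*, vol. 15, pp. 319–350, 2001.

[4] R. S. Sutton, D. McAllester, S. Singh, and Y. Mansour, "Policy gradient methods for reinforcement learning with function approximation," in *Advances in Neural Information Processing Systems 12*, 2000.

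[5] X. Guo, A. Hu, and J. Zhang, "Theoretical guarantees of fictitious discount algorithms for episodic reinforcement learning and global convergence of policy gradient methods," arXiv:2109.06362, 2021.

[6] N. Kumar et al., "On the global convergence of policy gradient in average reward Markov decision processes," arXiv:2403.06806, 2024.

[7] D. P. Bertsekas and J. N. Tsitsiklis, "Gradient convergence in gradient methods with errors," *SIAM J. Optim.*, vol. 10, pp. 627–642, 2000.

[8] A. L. Stolyar, "On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation," *Oper. Res.*, vol. 53, pp. 12–25, 2005.

[9] M. Agarwal and V. Aggarwal, "Reinforcement learning for joint optimization of multiple rewards," arXiv:1909.02940.

[10] J. Zhang, A. Koppel, A. S. Bedi, C. Szepesvári, and M. Wang, "Variational policy gradient method for reinforcement learning with general utilities," arXiv:2007.02151, 2020.

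[11] M. Zimmer, C. Glanois, U. Siddique, and P. Weng, "Learning fair policies in decentralized cooperative multi-agent reinforcement learning," in *ICML*, 2021.

[12] N. Kumar, K. Wang, K. Levy, and S. Mannor, "Policy gradient for reinforcement learning with general utilities," arXiv:2210.00991, 2022.

[13] Y. F. Xu, T. Lemlouma, J.-M. Bonnin, and A. Braud, "α-fair heterogeneous agent reinforcement learning," arXiv:2606.13076, 2026.

[14] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[15] P. W. Glynn and D. Ormoneit, "Hoeffding's inequality for uniformly ergodic Markov chains," *Statist. Probab. Lett.*, vol. 56, pp. 143–146, 2002.
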